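# When Is Every KKT Point Globally Optimal? A Classification of Two-Layer Networks with Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Drabik et al. (2026) proved that a free affine skip connection makes every KKT point of minimal-norm classification globally optimal for univariate two-layer ReLU networks. We determine which two-layer networks share this property. We allow every input dimension and a class of activations containing the usual sigmoids, rectifiers and rectifier powers, each with its matching polynomial skip connection. With normalized hidden weights, the property holds if and only if the input is univariate and the activation is an iterated integral of a symmetric Pólya frequency law. Thus it holds for tanh, erf and softplus, and fails for arctan, hardtanh, ELU, GELU and SiLU. With unnormalized hidden weights, it holds only for univariate truncated powers. In every other case there are local minimizers, at all sufficiently large widths, whose norm exceeds the optimum by an arbitrarily large factor. In the positive cases we also prove global optimality of correctly classifying stationary points at every regularization strength, and derive sparsity and convergence guarantees.

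## 1 Introduction

Norm control connects the training of neural networks to their generalization. It may be explicit, through weight decay, or implicit in the training dynamics (Lyu and Li, 2020). Statistical guarantees usually concern networks of globally minimal norm, whereas optimization theory usually delivers only KKT points. The two can differ (Vardi et al., 2022), and results that close the gap typically need infinite width (Chizat and Bach, 2020).

Drabik et al. (2026) found a setting with no gap at any width: univariate classification by two-layer ReLU networks with a free affine skip connection. Their proof moves and tilts the pieces of a piecewise affine graph, so it does not show which features of the setting are responsible. Three questions arise.

1. For which activation functions is every KKT point globally optimal?
2. Can the property hold for multivariate inputs, with a suitable activation?
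3. When it fails, are KKT points, or at least local minimizers, approximately optimal?

We answer all three for the class of networks defined in Section 2. Our contributions are as follows.

- **An exact criterion.** We give a necessary and sufficient condition on the dimension and the activation. It is total positivity, in the sense of Schoenberg (1951), together with an invariance under the permitted changes of slope.
- **Global optimality for smooth activations.** For univariate normalized tanh, erf and softplus networks, and for all positive integer powers of the ReLU, every KKT point is a global minimizer. This holds on every dataset and at every width.
- **No intermediate behavior.** Whenever the criterion fails, the worst-case ratio between a local minimum and the global minimum is infinite. This includes every activation in our class in every dimension $d\ge2$.
- **Sparsity and dynamics.** In the positive cases with analytic activation, every correctly classifying stationary point reduces to a network of the least possible width. For tanh, erf and softplus, subgradient flow from any point of sufficiently small regularized loss converges to the globally optimal value.

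One consequence is that, among the networks in our class with ordinary weight decay on both layers, the property singles out univariate inputs and piecewise affine activations with one kink. Up to the skip connection, this is the setting of Drabik et al.

Complete proofs are in the appendix.

## 2 Setting

**Activations.** We fix an integer $k\ge1$, the *order* of the activation $\sigma$.

**Assumption 1.** The function $\sigma\colon\mathbb R\to\mathbb R$ is locally Lipschitz. Its $k$-th distributional derivative is a nonzero multiple of a finite signed measure $\kappa$ with $\kappa(\mathbb R)=1$ and $\int|t|^{k-1}\,d|\kappa|(t)<\infty$. If $k=1$, then also $\sigma'(z)\to0$ as $|z|\to\infty$.

We call $\kappa$ the *profile* of $\sigma$. Sigmoids have order 1, rectifiers and their smoothed versions have order 2, and the squared ReLU has order 3. We take the multiple to be 1. Another value only rescales the required margin and the argument of the loss, which affects none of the proofs.

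**Networks.** Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $k$. A network of width $m$ computes
$$f_\theta(x)=q(x)+\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),\qquad q\in\mathcal P .$$
The skip connection $q$ is an output bias when $k=1$ and an affine map when $k=2$. Neither $q$ nor the biases $b_j$ are penalized. We consider two models.

- *Normalized:* $\|w_j\|=1$ and $\Omega(\theta)=\sum_j|a_j|$. This is the finite-width variation norm (cf. Bach, 2017).
- *Unnormalized:* $w_j\in\mathbb R^d$ and $\Omega(\theta)=\frac12\sum_j\bigl(a_j^2+\|w_j\|^{2h}\bigr)$, where $h=\max\{1,k-1\}$. This is ordinary weight decay for $k\le2$, and the generalized weight decay of Parhi and Nowak (2020) for $k\ge3$.

**Datasets.** A dataset $X$ consists of distinct inputs $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{\pm1\}$. When $d=1$, we sort the inputs and write $r$ for the number of label switches. We study
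$$\min_\theta\ \Omega(\theta)\quad\text{such that}\quad y_if_\theta(x_i)\ge1\ \text{ for all } i. \tag{P}$$
Its infimum at width $m$ is $V_m(X)\in[0,\infty]$, and $V(X)=\inf_mV_m(X)$. KKT and stationary points are meant in Clarke's sense.

**Pólya frequency laws.** A *Pólya frequency (PF) law* is the distribution of
$$\delta+\sqrt{2\gamma}\,Z+\sum_{j\ge1}\delta_j(E_j-1),$$
where $Z$ is standard normal, the $E_j$ are standard exponential, all are independent, $\gamma\ge0$, $\delta,\delta_j\in\mathbb R$, and $\sum\delta_j^2<\infty$. Point masses are included. Equivalently, its Laplace transform near $0$ is $1/\Psi$, where
$$\Psi(\zeta)=e^{-\gamma\zeta^2+\delta\zeta}\prod_{j\ge1}(1+\delta_j\zeta)e^{-\delta_j\zeta}. \tag{1}$$
A law is *symmetric* if it is invariant under reflection about some point.

## 3 Main results

The classification is governed by one condition.

> **(★)** The input dimension is $d=1$, and the profile $\kappa$ is a symmetric PF law (normalized model) or a point mass (unnormalized model).

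**Theorem 1.** *Under Assumption 1, the following hold in both models.*

*(i) If (★) holds, then for every dataset and every width, every KKT point $\theta$ of (P) satisfies $\Omega(\theta)=V(X)$.*

*(ii) If (★) fails, then for every $C\ge1$ there are a width $M$ and a nonempty open set of datasets with the following property. For each of these datasets and every width $m'\ge M$, problem (P) has a local minimizer $\theta$ with $\Omega(\theta)>C\,V_{m'}(X)$.*

In (ii), openness refers to the inputs, with the labels fixed. The comparison is with the optimum at the same width. Table 1 applies the theorem to common activations.

**Table 1.** Is every KKT point globally optimal when $d=1$? For $d\ge2$, every answer is no.

| Activation | $k$ | Profile | Normalized | Unnormalized |
|---|---|---|---|---|
| ReLU, leaky ReLU, absolute value | 2 | point mass | yes | yes |
| $\mathrm{ReLU}^p$, integer $p\ge2$ | $p+1$ | point mass | yes | yes |
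| tanh, logistic sigmoid | 1 | logistic | yes | no |
| erf | 1 | Gaussian | yes | no |
| softplus | 2 | logistic | yes | no |
| arctan, softsign | 1 | heavy-tailed | no | no |
| hardtanh, ReLU6 | 1 | uniform | no | no |
| ELU | 2 | one-sided exponential | no | no |
| GELU, SiLU | 2 | changes sign | no | no |

The logistic law is PF, with $\Psi(\zeta)=\sin(\pi\zeta)/(\pi\zeta)$. The last four rows follow because a symmetric PF law has, respectively, exponential moments, a nowhere vanishing characteristic function, a center of symmetry, and no negative part.

*Proof sketch.* For (i), the KKT multipliers define a function $G$ of a neuron's position. Active neurons sit at critical points where $G=\pm1$, and $|G|\le1$ certifies global optimality. Total positivity gives two counts that match exactly. Fitting $r$ label switches takes at least $r-k+1$ neurons of alternating signs, while $G$ has room for only $r-k+1$ critical points, counting a plateau once. Hence the neurons occupy all extrema of $G$.

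For (ii), suppose that the ratio is bounded. Then a width that fits one dataset keeps fitting it as the inputs move, because feasibility can be lost only through a blow-up of the norm. For $d\ge2$ the inputs can move past each other, which is contradictory. For $d=1$ we spread them far apart, where every neuron resembles a truncated power. So the networks obey the same bound on sign changes as splines. That bound forces total positivity, and Schoenberg's theorem identifies $\kappa$. ∎

The positive part extends to regularized training. For a convex, nonincreasing $C^1$ loss $\ell$ and any $\lambda>0$, let
$$L(\theta)=\frac1n\sum_{i=1}^n\ell\bigl(y_if_\theta(x_i)\bigr)+\lambda\,\Omega(\theta).$$

**Theorem 2.** *Suppose that Assumption 1 and (★) hold.*

*(i) Every stationary point of $L$ with $y_if_\theta(x_i)>0$ for all $i$ minimizes $L$ over all widths.*

*(ii) Let $r\ge k$, and let $\theta$ be such a stationary point or a KKT point of (P). Then $f_\theta$ has exactly $r$ sign changes on $\mathbb R$. If $\sigma$ is real analytic, then exactly $r-k+1$ neurons remain after deleting those with $a_j=0$ and merging those that are proportional modulo $\mathcal P$. No narrower network classifies the dataset correctly.*

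**Corollary 1.** *Consider the normalized model under Assumption 1 and (★), with $\sigma\in C^2$, $k\le2$, $r\ge k$, and the logistic loss. Let $\theta(t)$, $t\ge0$, solve $\dot\theta\in-\partial L(\theta)$ at any fixed width, with $L(\theta(0))<(\log2)/n$. Then $L(\theta(t))$ converges to the minimum of $L$ over all widths.*

## 4 Discussion

The closest work is Drabik et al. (2026). Their global-optimality theorem for unpenalized biases is the unnormalized ReLU entry of Table 1. They also treat penalized biases and describe the optimal ReLU classifiers explicitly, which we do not. Our compactness argument adapts their proof that minima are attained. Earlier, Safran et al. (2022) bounded the number of linear regions of univariate ReLU KKT points by $O(r)$. Zimmermann et al. (2026) showed that a linear skip removes spurious minima in a different problem, Gaussian teacher–student regression with planar features and nonnegative output weights.

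For smooth activations, global convergence is known at infinite width under a convergence hypothesis (Chizat and Bach, 2020; Petit et al., 2026). Theorems 1 and 2 apply down to the smallest width that can fit the data. Parhi and Nowak (2020) relate global minimizers for truncated powers to splines, whereas our results concern all KKT points.

Suboptimal KKT points and local minima have been constructed in many settings, including margin maximization (Vardi et al., 2022) and unregularized empirical risk (Yun et al., 2019; Ding et al., 2022). Theorem 1(ii) gives an unbounded gap and locates the exact boundary of the phenomenon in our setting.

Our tools come from approximation theory. The variation-diminishing property and the classification of totally positive functions are due to Schoenberg (1950, 1951). Exchanging points in dimension at least two is the idea behind the Mairhuber–Curtis theorem (Mairhuber, 1956). Chebyshev systems have been used to construct dual certificates for convex super-resolution (de Castro and Gamboa, 2012; Schiebinger et al., 2018). Here, sign counting shows that the multipliers of an arbitrary KKT point already form a certificate.

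The criterion can be difficult to decide. Let $\sigma'$ be the Fourier transform of the even Schwartz function $1/\xi(\frac12+\cdot)$, where $\xi$ is Riemann's xi function. By Gröchenig (2020, Theorem 4), this profile is PF exactly when the Riemann hypothesis holds. For this activation, global optimality of all KKT points in the univariate normalized model is therefore equivalent to the Riemann hypothesis.

## 5 Conclusion

For two-layer networks with matched skip connections, global optimality of all KKT points is a consequence of one-dimensional total positivity, and it fails by an unbounded factor whenever (★) fails.

Our negative result is a worst-case statement. Its local minimizers are optimal narrow networks padded with inactive neurons, and we do not claim that random initialization finds them. Penalized biases, other skip spaces and deeper networks are not covered, and are natural directions for further classification.

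# Appendix

## A Background on total positivity and activations

For a function or finite sequence $g$, let $S(g)$ be its number of sign changes, ignoring zeros. We use four classical results.

**(F1) Variation diminishing** (Schoenberg, 1950; Karlin, 1968, Ch. 5). If $\kappa$ is a PF law and $g$ is bounded and piecewise continuous, then $S(g*\kappa)\le S(g)$. By truncation, this extends to $g$ of polynomial growth. A PF law that is not a point mass has a bounded density $\Lambda$, and $S\bigl(\sum_i\nu_i\Lambda(\cdot-x_i)\bigr)\le S(\nu)$ for increasing $x_i$. Reflections of PF laws are PF.

**(F2) Schoenberg's theorem** (Schoenberg, 1951). Let $\Lambda\not\equiv0$ be continuous and not of the form $e^{ax+b}$. Suppose that $\det[\Lambda(x_i-p_j)]\ge0$ for all increasing tuples $x,p$ of equal length. Then the two-sided Laplace transform of $\Lambda$ converges in an open vertical strip. There it equals $1/(A\zeta^J\Psi(\zeta))$, with $A\ne0$, an integer $J\ge0$, and $\Psi$ as in (1).

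**(F3) Weak Chebyshev spaces** (Jones and Karlovitz, 1970). Let $g_1,\dots,g_m$ be linearly independent continuous functions on a compact interval, and suppose that each linear combination has at most $m-1$ sign changes. Then $\det[g_j(x_i)]$ does not take both signs on increasing tuples $x$.

**(F4) Laguerre's rule** (see Karlin, 1968). For increasing $x_i$ and $\nu\ne0$, the function $\sum_i\nu_ie^{x_ip}$ has at most $S(\nu)$ real zeros.

**Normal form of the activation.** Let $\rho(z)=z^{k-1}/(k-1)!$ for $z\ge0$ and $\rho(z)=0$ otherwise. Put
$$\varphi(z)=\int\rho(z-t)\,d\kappa(t).$$
Then $\sigma-\varphi$ is a polynomial of degree less than $k$. We write $\equiv$ for equality modulo $\mathcal P$.

For real $w\ne0$, let $\kappa_w$ be the image of $\kappa$ under $t\mapsto t/w$, and let $\psi_w=\rho*\kappa_w$, so that $\psi_1=\varphi$. Comparing $k$-th derivatives gives
$$\sigma(wx+b)\equiv\alpha_w\,\psi_w(x+b/w),\qquad \alpha_w=w^k/|w|. \tag{2}$$
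Each $\psi_w$ is continuous. By dominated convergence,
$$\psi_w(x)\to0\quad(x\to-\infty),\qquad \psi_w(x)/\rho(x)\to1\quad(x\to+\infty). \tag{3}$$

In any dimension, given $R,w,b$, let $I=[\,b-R\|w\|,\ b+R\|w\|\,]$. For $z\in I$, the part of $\kappa$ to the left of $I$ contributes a polynomial to $\varphi(z)$, and the part to the right contributes nothing. Hence some $q_{w,b}\in\mathcal P$ satisfies
$$|\sigma(w\cdot x+b)-q_{w,b}(x)|\le(2R\|w\|)^{k-1}\,|\kappa|(I)\qquad\text{for }\|x\|\le R. \tag{4}$$

Finally, *distinct translates of $\sigma$, or of $\varphi$, are linearly independent*. Indeed, differentiate a linear relation $k$ times and take Fourier transforms. Since $\hat\kappa\ne0$ near $0$, an exponential sum vanishes on an interval, so its coefficients vanish.

**Lemma 1.** *Let $d=1$, $q\in\mathcal P$, $p_1<\dots<p_m$, and $F=q+\sum_jc_j\rho(\cdot-p_j)$. Then $S(F)\le k+S(c)$, and $S(F)\le k-1$ if $c=0$. If $\kappa$ is a PF law, the same holds with $\varphi$ in place of $\rho$.*

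*Proof.* The step function $F^{(k-1)}$ has jumps $c_j$, so it has at most $S(c)+1$ sign changes, and none if $c=0$. Each integration adds at most one. For the last claim, convolution with $\kappa$ is a bijection of $\mathcal P$. Thus $q+\sum c_j\varphi(\cdot-p_j)=\bigl(\tilde q+\sum c_j\rho(\cdot-p_j)\bigr)*\kappa$ for some $\tilde q\in\mathcal P$, and (F1) applies. ∎

## B Proofs for global optimality

Throughout this section (★) holds, so $\kappa$ is a symmetric PF law in both models. Call $\nu\in\mathbb R^n$ a *multiplier* if $y_i\nu_i\ge0$ for all $i$ and $\sum_i\nu_iq(x_i)=0$ for all $q\in\mathcal P$. Define
$$G(p)=\sum_i\nu_i\,\varphi(x_i-p),\qquad s=r-k+1.$$

We first record the regularity of $\varphi$. If $k=1$, then $\kappa$ is not a point mass, because $\sigma$ is continuous. So either $\kappa$ is Gaussian, or it is the convolution of the law of $\beta E_1$, for some $\beta\ne0$, with another PF law. By symmetry of $\kappa$, the other law is not a point mass, and so it has a bounded density $\Lambda_1$. The density $\Lambda$ of $\kappa$ is then Lipschitz, with
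$$\Lambda+\beta\Lambda'=\Lambda_1\quad\text{a.e.} \tag{5}$$

Consequently $\varphi$ is $C^1$, except when $k=2$ and $\kappa$ is a point mass. In that case $\varphi$ is a shifted ReLU. We call $p$ *critical* if $0$ lies in the closed interval between the one-sided derivatives of $G$ at $p$.

The first lemma bounds the number of critical points.

**Lemma 2.** *Let $\nu\ne0$ be a multiplier. Then $r\ge k$, $G(\pm\infty)=0$, and $S(G)\le r-k$. Moreover, there do not exist critical points $z_1<\dots<z_{s+1}$ such that $G$ is nonconstant on each of the $s+2$ complementary intervals.*

*Proof.* For $0\le j\le k-1$, let $B_j(p)=\sum_i\nu_i\rho^{(j)}(x_i-p)$. These functions are nonzero and bounded, and they have compact support because $\nu$ annihilates $\mathcal P$. A nonzero compactly supported function has fewer sign changes than its derivative, or than its sequence of jumps if it is a step function. Since $S(\nu)\le r$, we get
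$$S(B_j)\le r-k+j.$$
As $G(p)=\int B_0(p+t)\,d\kappa(t)$, the first three claims follow, using (F1).

Suppose that $z_1,\dots,z_{s+1}$ exist. If $k=1$ and $\kappa$ is Gaussian, then $G'$ is a positive function times an exponential sum whose coefficients have at most $r=s$ sign changes. Its $s+1$ zeros contradict (F4).

In the other cases we count turns. A function $H$ *has $N$ turns* if its increments along some $N+2$ increasing continuity points alternate strictly in sign. If $H$ is locally absolutely continuous, then $N\le S(H')$. If $H$ is a step function, then $N$ is at most the number of sign changes of its jumps. We choose $H$ as follows.

- If $k\ge2$, let $H=G'=-\int B_1(\cdot+t)\,d\kappa(t)$. It tends to $0$ at both ends and has at most $s+1$ turns. For $k\ge3$, this bound follows from (F1) and $S(B_2)\le s+1$. For $k=2$, we have $s+1=r$, and either $H'=\sum_i\nu_i\Lambda(x_i-\cdot)$ or $H$ is a step function with jumps $\nu_i$.
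- If $k=1$, let $H(p)=e^{-p/\beta}G'(p)$. It tends to $0$ at one end at least, since $G'$ is bounded. By (5), $H'(p)=\beta^{-1}e^{-p/\beta}\sum_i\nu_i\Lambda_1(x_i-p)$. So $H$ has at most $r=s$ turns.

Choose continuity points $t_0<\dots<t_{s+1}$ of $H$, one in each complementary interval, with $H(t_i)\ne0$. Suppose that $H(t_{i-1})$ and $H(t_i)$ have the same sign $\epsilon$. Since $z_i$ is critical, we can insert a continuity point near $z_i$ at which $\epsilon H$ is smaller than at both $t_{i-1}$ and $t_i$. At each end where $H\to0$, also append a distant point at which $|H|$ is smaller than at every $t_i$.

In the resulting sequence of values, each $t_i$ with two neighbors is a strict local extremum. Hence $H$ has at least $s+2$ turns if $k\ge2$, and at least $s+1$ if $k=1$. Both contradict the bounds above. ∎

Next we express stationarity through $G$. Under (★), $\kappa_w$ is a translate of $\kappa$ for each permitted $w\ne0$. By (2), every network can therefore be written as
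$$f_\theta\equiv\sum_jc_j\,\varphi(\cdot-p_j),\qquad \sum_j|c_j|\le\Omega(\theta). \tag{6}$$
Here $c_j=a_j\alpha_{w_j}$, and $p_j$ is a nonconstant affine function of $b_j$. If $w_j=0$, we set $c_j=0$. In the unnormalized model $k\ge2$ and $h=k-1$, so the inequality is the AM–GM inequality.

**Lemma 3.** *Let $\theta$ be a KKT point of (P) with Lagrange multipliers $\mu_i$, and set $\nu_i=y_i\mu_i$. Alternatively, let $\theta$ be stationary for $L$, and set $\nu_i=-y_i\ell'(y_if_\theta(x_i))/(n\lambda)$. Then $\nu$ is a multiplier and $\Omega(\theta)=\sum_j|c_j|$. Whenever $c_j\ne0$, the point $p_j$ is critical and $G(p_j)=\operatorname{sgn}c_j$.*

*Proof.* The signs of $\nu$ are as required, and stationarity in $q$ says that $\nu$ annihilates $\mathcal P$. We may therefore replace $\sigma$ by $\varphi$ in the other stationarity conditions. For a neuron $(a,w,b)$, they provide $\eta_i\in\partial\varphi(wx_i+b)$ with
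$$\sum_i\nu_i\varphi(wx_i+b)\in\partial_a\Omega,\qquad a\sum_i\nu_i\eta_i=0,\qquad a\sum_i\nu_i\eta_ix_i=\partial_w\Omega. \tag{7}$$
The third condition is present only in the unnormalized model. For $w\ne0$, the first sum equals $\alpha_wG(p)$.

If $c\ne0$, then at most one of the distinct numbers $wx_i+b$ is a kink of $\varphi$. The second condition then says that $p$ is critical.

In the normalized model $\alpha_w=\pm1$, so the first condition gives $G(p)=\operatorname{sgn}c$ when $c\neq0$. The neuron costs $|c|$.

In the unnormalized model, $\kappa$ is a point mass at some $t_*$, and $(z-t_*)\eta=(k-1)\varphi(z)$ for all $\eta\in\partial\varphi(z)$. Add $w$ times the third condition to $b-t_*$ times the second, and use the first. This gives $(k-1)a^2=h|w|^{2h}$, so $|a|=|w|^{k-1}$ and the neuron costs $|c|$. If $c\ne0$, then $G(p)=a/\alpha_w=\operatorname{sgn}c$. ∎

**Proof of Theorem 1(i) and Theorem 2.** Take $\theta$ and $\nu$ as in Lemma 3, with $f_\theta$ classifying the dataset correctly. We claim that $|G|\le1$. This is clear if $\nu=0$, so let $\nu\neq0$, in which case $r\ge k$.

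Delete the terms of (6) with $c_j=0$, and merge those with equal $p_j$, which have equal signs by Lemma 3. Since $S(f_\theta)\ge r$, Lemma 1 yields $s$ increasing positions whose coefficients alternate in sign. These are critical points at which $G$ alternates between $1$ and $-1$.

If $\max|G|>1$, then a maximizer of $|G|$ is a further critical point. The values of $G$ at consecutive members of these $s+1$ points differ, and they differ from $G(\pm\infty)=0$. This contradicts Lemma 2 and proves the claim.

Hence every network $\tilde\theta$, of any width, satisfies
$$\sum_i\nu_if_{\tilde\theta}(x_i)=\sum_j\tilde c_j\,G(\tilde p_j)\le\Omega(\tilde\theta), \tag{8}$$
with equality for $\tilde\theta=\theta$ by Lemma 3.

For (P), complementary slackness gives $\Omega(\theta)=\sum_i\mu_i$. For feasible $\tilde\theta$, the left side of (8) is at least $\sum_i\mu_i$. This proves Theorem 1(i).

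For $L$, convexity of $\ell$ and (8) give
$$L(\tilde\theta)-L(\theta)\ge\lambda\Bigl(\Omega(\tilde\theta)-\Omega(\theta)-\sum_i\nu_i\bigl(f_{\tilde\theta}(x_i)-f_\theta(x_i)\bigr)\Bigr)\ge0,$$
which proves Theorem 2(i).

Finally let $r\ge k$. By Lemma 1, every correct classifier has at least $s\ge1$ distinct active positions, so $\nu\ne0$. The merged coefficients satisfy $S(c)\le S(G)\le r-k$, so Lemma 1 gives $S(f_\theta)\le r$. If $\sigma$ is analytic, then $G$ is nonconstant on every interval. Lemma 2 then allows at most $s$ critical points, so there are exactly $s$ active positions. ∎

## C Proofs for the converse

In this section only Assumption 1 is in force. Call a dataset *anchored* if $q=0$ is the only element of $\mathcal P$ with $y_iq(x_i)\ge0$ for all $i$. This property is preserved by small perturbations, by dilations, and by adding points.

A univariate dataset with $r\ge k$ is anchored. Indeed, the $k$-th divided difference of $q$ at $k+1$ inputs with alternating labels is zero, and its terms have the same weak sign. So all of them vanish.

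We repeatedly use the following observation.

> **(A)** Suppose that datasets $X^{(l)}$ with fixed labels converge to an anchored dataset, and that $q_l\in\mathcal P$ have $y_iq_l(x_i^{(l)})$ bounded below. Then the sequence $q_l$ is bounded.

Otherwise, a limit point of $q_l/\|q_l\|$ would contradict anchoring.

**Lemma 4.** *On anchored datasets with fixed labels, $V_m$ is continuous as a map into $[0,\infty]$, and it is attained when finite. Also $V_n$ is finite on every dataset of size $n$.*

*Proof.* A feasible network remains feasible on nearby datasets after $q$ and all $a_j$ are multiplied by $1+\varepsilon$. This gives upper semicontinuity.

Let $X^{(l)}\to X$, and let $\theta_l$ be feasible for $X^{(l)}$ at width $m$, with $\Omega(\theta_l)\to A<\infty$. Along a subsequence, all $a_j$ and $w_j$ converge, and each $b_j$ converges or tends to $\pm\infty$. By (4), a neuron of the latter kind is a polynomial plus $o(1)$ on the inputs. Absorb these polynomials into $q$, which is then bounded by (A). A further subsequence yields a network feasible for $X$, of width at most $m$ and cost at most $A$. This gives lower semicontinuity and attainment.

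For the last claim, choose a unit vector $u$ with the $u\cdot x_i$ distinct. By linear independence of translates, the vectors $(\sigma(u\cdot x_i+b))_i$, $b\in\mathbb R$, span $\mathbb R^n$. ∎

Call the model *tame* if there is a constant $C$ such that $V_m(X)\le C\,V(X)$ for every $m$ and every anchored $X$ with $V_m(X)<\infty$.

**Lemma 5.** *If the model is not tame, then the conclusion of Theorem 1(ii) holds.*

*Proof.* Given $C$, there are $m\le M$ and an anchored $X$ with $\infty>V_m(X)>C\,V_M(X)$. By Lemma 4, this persists in a neighborhood of $X$. Fix a dataset there and a minimizer at width $m$, with cost $A>0$. It suffices to extend this minimizer to a local minimizer of the same cost at any width $m'\ge M$.

Add neurons with $a=0$ and a large bias $b^*$, taking $w=0$ in the unnormalized model. Set $\varepsilon=1/(2A)$. If $b^*$ is large enough, then every neuron near an added one differs from a polynomial, on the inputs, by at most $\varepsilon$ times its cost. This follows from (4):

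- In the normalized model, $|\kappa|(I)$ is small.
- In the unnormalized model with $k\ge2$, $|\kappa|(I)$ is small and $|a|\,\|w\|^{k-1}$ is at most the cost.
- In the unnormalized model with $k=1$, we have $|\kappa|(I)\le2R\|w\|\operatorname{ess\,sup}_I|\sigma'|$, the supremum is small, and $|a|\,\|w\|$ is at most the cost.

Consider a nearby feasible network. Let its first $m$ neurons cost $A'$ and the others cost $D$, where $\varepsilon D<1$. Replacing the others by their polynomials leaves margin at least $1-\varepsilon D$. Dividing $q$ and the $a_j$ by $1-\varepsilon D$ restores feasibility at width $m$. Therefore
$$A'\ge A(1-\varepsilon D)^2\ge A-D,$$
so the total cost is at least $A$. ∎

It remains to prove that tameness implies (★). We first show that it makes feasibility independent of the positions of the inputs.

**Lemma 6.** *In a tame model, if $V_m$ is finite at one point of a continuous path of anchored datasets with fixed labels, then it is finite along the whole path.*

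*Proof.* By Lemma 4, the set where $V_m$ is finite is open. It equals $\{V_m\le CV_n\}$, so it is also closed. ∎

Write $TX$ for the dataset with all inputs multiplied by $T$. The next lemma shows that optimal networks become splines as $T\to\infty$.

**Lemma 7.** *Suppose that the model is tame, $X$ is anchored, and $V_m(X)<\infty$. Then there is a function*
$$F(x)=q(x)+\sum_{j=1}^mc_j\,\rho(u_j\cdot x-p_j),\qquad q\in\mathcal P,\quad\|u_j\|=1,$$
*with $y_iF(x_i)\ge1$ for every input outside the $m$ hyperplanes $\{u_j\cdot x=p_j\}$.*

*Proof.* For $\tau\ge1$, let
$$\varphi_\tau(z)=\tau^{1-k}\varphi(\tau z)=\int\rho(z-t/\tau)\,d\kappa(t).$$
These functions are uniformly bounded on compact sets. By dominated convergence, $\varphi_\tau(z')\to\rho(z)$ as $\tau\to\infty$ and $z'\to z\ne0$.

*Cost at large scales.* We claim that $V(TX)=O(T^{1-k})$, and that $V(TX)\to0$ in the unnormalized model.

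Choose a unit vector $u$ with the $u\cdot x_i$ distinct, and place a knot $\bar p_i$ just to the left of each $u\cdot x_i$. Solving a triangular system gives $\bar c$ with $\sum_j\bar c_j\rho(u\cdot x_i-\bar p_j)=2y_i$. For large $\tau$, the network
$$x\mapsto\sum_j\bar c_j\,\tau^{1-k}\varphi\bigl((\tau/T)\,u\cdot x-\tau\bar p_j\bigr)$$
is feasible for $TX$. Its cost is $O(T^{1-k})$ if we take $\tau=T$ in the normalized model, or $\tau=\sqrt T$ in the unnormalized model with $k\ge2$.

In the unnormalized model with $k=1$, start instead from a fixed network feasible for $X$. Replace each neuron $(a,w,b)$ by $\lceil T\rceil$ copies of $(a/\lceil T\rceil,\,w/T,\,b)$. The cost is $O(1/T)$, which completes the claim.

*Passing to the limit.* By Lemma 6 and tameness, the same estimates hold for $V_m(TX)$. Take minimizers at width $m$, and consider the functions $x\mapsto f_\theta(Tx)$. Put $\tau_j=T\|w_j\|$ and $c_j=a_j\tau_j^{k-1}$. The estimates show that $c_j$ is bounded, and that $a_j\to0$ in the unnormalized model. When $\tau_j\ne0$, put $u_j=w_j/\|w_j\|$ and $p_j=-b_j/\tau_j$.

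Along a subsequence $T\to\infty$, each neuron is of one of three kinds.

1. $\tau_j$ is bounded. This occurs only in the unnormalized model, so $a_j\to0$. By (4), the neuron is a polynomial plus $o(1)$ on $X$.
2. $\tau_j\to\infty$ and $|p_j|\to\infty$. The interval $I$ in (4) escapes to infinity and $c_j$ is bounded. Again the neuron is a polynomial plus $o(1)$ on $X$.
3. $\tau_j\to\infty$, and $c_j,u_j,p_j$ converge. Modulo $\mathcal P$, the neuron is $c_j\varphi_{\tau_j}(u_j\cdot x-p_j)$. This is bounded on $X$, and it converges to the corresponding term of $F$ off the limiting hyperplane.

Absorb all polynomial parts into $q$. By (A), $q$ converges along a further subsequence. The margin constraints pass to the limit at the inputs off the hyperplanes. Neurons of the first two kinds contribute zero terms to $F$. ∎

An *$m$-obstacle* is a collinear labeled set consisting of $k+m+1$ consecutive blocks of $m+1$ points, with labels constant on each block and alternating between blocks. If the dataset in Lemma 7 contains an $m$-obstacle, then

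> **(B)** the line of the obstacle lies in one of the $m$ hyperplanes.

Otherwise, the hyperplanes meet the line in at most $m$ points. Each block then has a point off the hyperplanes, so $F$ has $k+m$ sign changes along the line. But away from those $m$ points, the restriction of $F$ has the form in Lemma 1, since $\rho(-z)\equiv(-1)^k\rho(z)$ for $z\ne0$. It thus has at most $k+m-1$ sign changes.

**Lemma 8.** *If the model is tame, then $d=1$, and every network of width $m\ge1$ has at most $k+m-1$ sign changes.*

*Proof.* Suppose that $d\ge2$. Let $X_0$ be the grid $\{0,\dots,k\}^d$, labeled by the parity of the first coordinate. It is anchored: a polynomial in $\mathcal P$ that weakly agrees with the labels vanishes on every grid line in the first direction, hence on the grid, hence identically. Let $m=|X_0|$. By Lemma 4, some network $f_0$ of width $m$ is feasible for $X_0$.

Choose $dm+1$ points, no $d+1$ of which lie in a hyperplane, and a line through each. Any $m$ hyperplanes fail to contain at least one of these lines. Form $X$ by adding to $X_0$ an $m$-obstacle on each line, keeping all inputs distinct.

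Form $X'$ from $X$ by relocating each added input close to a grid point with the same label, at distinct positions not used in $X$. Then $2f_0$ is feasible for $X'$. The complement of a finite set in $\mathbb R^d$ is path connected, so we can move the added inputs back one at a time without collisions. All intermediate datasets contain $X_0$ and are anchored. Lemma 6 gives $V_m(X)<\infty$, which contradicts (B). Hence $d=1$.

Now suppose that a network of width $m$ takes strictly alternating signs at $k+m+1$ points. Replace each by $m+1$ nearby points, labeled by the sign of the network. This is an anchored $m$-obstacle, and a multiple of the network is feasible for it. This contradicts (B), because hyperplanes in $\mathbb R$ are points. ∎

The last lemma converts this bound on sign changes into a description of the profile.

**Lemma 9.** *Let $d=1$, and suppose that every network of width $m\ge1$ has at most $k+m-1$ sign changes. Then (★) holds.*

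*Proof.* Let $\mathcal D$ consist of all translates of the functions $\psi_w$, for permitted $w\ne0$.

*Step 1: a linear combination $g$ of $m$ elements of $\mathcal D$ has $S(g)\le m-1$.*

Suppose that $g$ alternates strictly at $z_0<\dots<z_m$. Choose $Q\in\mathcal P$ with $Q(-j)=(-1)^j\operatorname{sgn}g(z_0)$ for $j=1,\dots,k$. Take $\varepsilon>0$ small and then $T$ large. By (3), the function $g+\varepsilon Q(\cdot/T)$ alternates strictly at
$$-kT<\dots<-T<z_0<\dots<z_m.$$
By (2) it is a network of width $m$, and it has $k+m$ sign changes. This is a contradiction.

*Step 2: for each permitted $w\ne0$, the measure $\kappa_w$ is a translate of $\kappa$.*

Let $g_p=\psi_w(\cdot-p)-\varphi$. Suppose that $g_p$ has opposite signs at $z_0<z_1$, and choose a small $\varepsilon$ of sign opposite to $g_p(z_1)$. By (3), $(g_p+\varepsilon\varphi)/\rho\to\varepsilon$ at $+\infty$. So $g_p+\varepsilon\varphi$ has two sign changes, contrary to Step 1.

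Thus the closed sets $\{p:g_p\ge0\}$ and $\{p:g_p\le0\}$ cover $\mathbb R$. By (3), the first omits all large positive $p$, as one sees at a point where $\varphi>0$. The second omits all large negative $p$, as one sees at a point where $\varphi<1/2$. Both sets are therefore nonempty, and by connectedness they intersect. So $g_p=0$ for some $p$, and we differentiate $k$ times.

*Step 3: $\varphi$ is totally positive.*

Let $D_m(x,p)=\det[\varphi(x_i-p_j)]_{i,j\le m}$ for increasing tuples $x$ and $p$. For fixed $p$, linear independence of translates shows that $D_m(\cdot,p)\not\equiv0$. By Step 1 and (F3), applied on arbitrarily large intervals, $D_m(\cdot,p)$ has a single weak sign. This sign is locally constant in $p$. The increasing tuples form a connected set, so the sign depends only on $m$.

We show by induction that it is positive. For $m=1$ this follows from (3). Given tuples with $D_{m-1}>0$, append $x_m=2T$ and $p_m=T$, and divide the last row by $\rho(T)$. As $T\to\infty$, this row stays bounded and its last entry tends to $1$. The other entries of the last column tend to $0$. Hence $D_m/\rho(T)\to D_{m-1}>0$.

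*Step 4: $\kappa$ is a PF law.*

By (3), $\varphi$ is not of the form $e^{ax+b}$, so (F2) applies to
$$\Phi(\zeta)=\int\varphi(x)e^{-\zeta x}\,dx.$$
We have $\varphi\ge0$ and $\varphi\sim\rho$ at $+\infty$. So the integral diverges for real $\zeta\le0$, and its convergence at some $\zeta_0>0$ implies convergence for $0<\operatorname{Re}\zeta\le\zeta_0$. By analytic continuation, $A\zeta^J\Psi(\zeta)\Phi(\zeta)=1$ for $0<\operatorname{Re}\zeta<\zeta_0$.

The same asymptotics give $\zeta^k\Phi(\zeta)\to1$ as $\zeta\downarrow0$. Hence $J=k$ and $A=1$. Let $\kappa'$ be the PF law with Laplace transform $1/\Psi$. Then $\rho*\kappa'$ has transform $1/(\zeta^k\Psi(\zeta))=\Phi(\zeta)$ for small $\zeta>0$. By uniqueness of Laplace transforms, $\varphi=\rho*\kappa'$ almost everywhere, so $\kappa=\kappa'$.

*Step 5: conclusion.*

In the normalized model, Step 2 with $w=-1$ shows that $\kappa$ is symmetric. In the unnormalized model, Step 2 with $w=2$ gives $\operatorname{Var}(\kappa)/4=\operatorname{Var}(\kappa)$. The variance is finite, so $\kappa$ is a point mass. ∎

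**Proof of Theorem 1(ii).** If (★) fails, then the model is not tame, by Lemmas 8 and 9. Lemma 5 completes the proof. ∎

## D Proof for subgradient flow

**Proof of Corollary 1.** The signs $w_j$ are fixed. The objective is the sum of a $C^1$ function and a finite convex function, so $\frac{d}{dt}L(\theta(t))=-\|\dot\theta(t)\|^2$ almost everywhere. Hence $L$ decreases to a limit $L_\infty<(\log2)/n$, all margins stay positive, and the $a_j$ stay bounded.

Also $\int_0^\infty\|\dot\theta\|^2\,dt<\infty$. It follows that $\|\theta(t)\|=O(\sqrt t)$, and that there are times $t_l\to\infty$ at which the inclusion holds and $\sqrt{t_l}\,\|\dot\theta(t_l)\|\to0$. Pass to a subsequence along which every $a_j$ converges, and every $b_j$ converges or tends to $\pm\infty$.

Suppose that $|b_j|\to\infty$. By (4), $\sigma(w_jx+b_j)$ equals a polynomial in $\mathcal P$ plus $o(1)$ on the inputs. Since $k\le2$, the activation grows at most linearly, so this polynomial has coefficients $O(\sqrt{t_l})$. The gradient of $L$ in $q$ is $o(t_l^{-1/2})$, and $\ell'$ is bounded. Thus the derivative of the empirical loss in $a_j$ tends to $0$. As $\dot a_j\to0$, the selected subgradient of $|a_j|$ also tends to $0$. This forces $a_j(t_l)=0$ for all large $l$.

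Delete these neurons. The remaining ones converge, and $q$ is bounded by (A). The subdifferential of $L$ has a closed graph, so a subsequence converges to a stationary point with value $L_\infty$. Its margins are positive, because $L_\infty<(\log2)/n$. By Theorem 2(i), $L_\infty$ is the minimum over all widths. ∎
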